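\documentclass[11pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}

\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\Be}{Be}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Sharp Bounds for the Time Discretization of a First-Order BSPDE for Swing Option Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the first-order backward SPDE for swing option pricing can be solved when conditional expectations are taken at $n$ dates only. For cash-flows with values in $[0,1]$ in an arbitrary filtration, we bound the error of the splitting scheme on the uniform grid in terms of a beta distribution. An example shows that the bound is attained whenever the volume is a multiple of the maximal volume per period. For every nontrivial volume the worst-case error is of order $n^{-1/2}$ with an explicit constant, which no other deterministic grid improves asymptotically. We deduce sharp worst-case lower bounds for pricing methods, exercise rules and dual martingales which are tied to the grid.
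\\[0.2cm] \emph{Keywords:} Backward SPDE, convex order, information relaxation, swing options.
\\[0.2cm] \emph{AMS classification:} 60H15; 60E15; 60G42; 91G20.
\end{abstract}

\section{Introduction}

A swing option allows its holder to spread the purchase of a commodity over a time interval $[0,T]$, subject to a bound $L$ on the rate of purchase and a bound on the total amount. In the continuous time formulation, see \citet{Ke} and \citet{BLN}, its price is
$$
J(t,y)=\esssup_u E\left[\left.\int_t^T u(s)X(s)ds\right|\F_t\right].
$$
Here $X$ is the discounted payoff per unit, and $u$ runs over the adapted processes with values in $[0,L]$ and $\int_t^Tu(s)ds\le 1-y$. \citet{BD} proved that this random field solves the first-order backward stochastic partial differential equation (BSPDE)
\begin{equation}\label{BSPDE}
J(t,y)=E\left[\left.L\int_t^T (X(s)+D_y^-J(s,y))_+ds\right|\F_t\right],\qquad J(t,1)=0.
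\end{equation}
They also described the optimal controls in terms of the marginal value $-D^-_yJ$ and obtained a dual problem over martingale maps. Their filtration is arbitrary, and $X$ only has to be nonnegative, adapted, right-continuous and sufficiently integrable. Classical solutions were obtained under an additional left-continuity in expectation by \citet{BD2}.

The equation, the exercise rule and the optimal martingale map all use conditional expectations at every instant. In the present paper we determine how far these three results can be carried over, in the same generality, to the situation where conditional expectations are available only at dates $0=t_0<\dots<t_n=T$. The natural scheme solves (\ref{BSPDE}) between two dates as a deterministic equation, path by path, and takes a conditional expectation at each date. We write $J^n$ for its output on the uniform grid. It is the price for a holder who learns at the beginning of each period what will happen during that period.

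Our main result identifies the worst-case error of this scheme. Let $\theta=(1-y)/(LT)\in(0,1)$ be the fraction of the time during which the holder can exercise at full rate. Put $a=n\theta$ and $b=n-a$, and let $B$ be beta distributed with parameters $(a,b)$. Suppose that $0\le X\le 1$ and that $\F_0$ is trivial. If $q\in[0,1]$ is determined from the marginal value by $P(B>q)=-D^-_yJ(0,y)$, then
\begin{equation}\label{main}
0\le J^n(0,y)-J(0,y)\le \frac{LT}{n}\,\frac{q^a(1-q)^b}{\Be(a,b)},
\end{equation}
where $\Be$ is the beta function. If $a$ is an integer, then for every $q\in(0,1)$ we construct a cash-flow with equality in the upper bound. For such volumes the largest possible error is therefore exactly
$$
\frac{LT}{2n}\,E\bigl|\mathrm{Bin}(n,\theta)-n\theta\bigr|,
$$
where $\mathrm{Bin}(n,\theta)$ is a binomial random variable. For every $\theta\in(0,1)$ the largest possible error is asymptotically $LT\sqrt{\theta(1-\theta)/(2\pi n)}$, and no other deterministic grid with $n$ periods achieves a smaller constant. The order $n^{-1/2}$ remains valid for unbounded cash-flows under the assumptions of \citet{BD}, and it cannot be improved even for a fixed geometric Brownian motion.

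For cash-flows with values in $[0,1]$, the worst-case error of the scheme also limits what can be achieved by other means. Any pricing method which sees only $X$ and the $\sigma$-fields $\F_{t_0},\dots,\F_{t_n}$ has a worst-case error of at least half this number. The best exercise rule which observes only $X$ between the dates loses exactly this number in the worst case. The same holds for the duality gap of the best martingale map whose dependence on the consumed volume is frozen during each period.

We note that convergence rates for backward equations are usually derived from regularity of an underlying Markovian model. We refer to \citet{Zh} and \citet{BT} for backward SDEs, and to \citet{BNTT} for the splitting of a Hamilton--Jacobi--Bellman equation into a diffusion step and a first-order step. To the best of our knowledge, no rate was known for (\ref{BSPDE}) in a general filtration. The rate constraint is essential here. For an American option one period of foresight can be worth $1/4$, however short the period is: let $X$ jump from $1/2$ to $0$ or $1$, with equal probabilities, at $t_1$. Foresight for a single stopping right is studied by \citet{ERZ}, and the relation between information relaxations and dual bounds is due to \citet{BSS}.

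The closest earlier results known to us concern bounded martingales in discrete time. For $a=1$ the right-hand side of (\ref{main}) is the sharp prophet bound of \citet{HK} for one choice among $n$ dependent random variables, and our example reduces to theirs. For large $n$ it is proportional to $n^{-1/2}$ times the normal density at the normal quantile of the marginal value. This is the profile found by \citet{MZ} for the maximal variation of a bounded martingale. The new ingredient behind (\ref{main}) is a convex order inequality, Theorem \ref{thm:cx}: the volume of a control with one period of foresight, after projection on the original filtration, is dominated by a multiple of $B$. It holds although both the control and the information may vary arbitrarily within a period.

The paper is organized as follows. Section 2 introduces the scheme and reduces its error to a question about projected controls. The convex order inequality is proved in Section 3, and the error bounds follow in Section 4. Section 5 contains the examples which show that they are sharp. The lower bounds for pricing methods, exercise rules and the dual problem are given in Section 6.

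\section{Some basic properties of the discretized problem}

The constants $L,T>0$ are fixed. By a \emph{model} we mean a filtered probability space $(\Omega,\F,\bF,P)$ with the usual conditions and trivial $\F_0$, together with a nonnegative, adapted, right-continuous process $X$ such that
\begin{equation}\label{ass}
X^*:=\sup_{0\le t\le T}X(t)\in L^p\quad\text{for some } p>1.
\end{equation}
A \emph{control} is a progressively measurable process with values in $[0,L]$. It is \emph{admissible} for $(t,y)$ if $\int_t^Tu(s)ds\le1-y$.

We use the following results of \citet{BD}, numbered as in the arXiv version of May 2013. They do not require $\F_0$ to be trivial.
\begin{itemize}
\item[(F1)] $J$ has a version which is concave in $y\in(-\infty,1]$, and $J(t,\cdot)$ is Lipschitz with constant $E[X^*|\F_t]$ (Lemma 2.4, Proposition 2.5).
\item[(F2)] If $1-y\le L(T-t)$, there is an optimal control with $\int_t^Tu(s)ds=1-y$ (Propositions 2.1 and 2.2).
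\item[(F3)] For $t\le t'$, $J(t,y)$ is the essential supremum over the admissible controls of $E[\int_t^{t'}uX\,ds+J(t',y+\int_t^{t'}u\,ds)|\F_t]$ (Proposition 2.3).
\item[(F4)] Equation (\ref{BSPDE}) holds for $y<1$ (Theorem 4.1).
\end{itemize}

Given a deterministic partition $\Pi=\{0=t_0<\dots<t_n=T\}$, define the filtration $\bF^\Pi$ by
$$
\F^\Pi_t=\F_{t_{j+1}}\quad\text{for } t\in[t_j,t_{j+1}),\qquad \F^\Pi_T=\F_T.
$$
It satisfies the usual conditions and contains $\bF$. Let $\hat J$ be the value process of $X$ in this filtration, in the version of (F1), and put
\begin{equation}\label{scheme1}
J^\Pi(t_j,y)=E[\hat J(t_j,y)|\F_{t_j}],\qquad j=0,\dots,n.
\end{equation}
We choose these conditional expectations to be Lipschitz in $y$. Clearly $J^\Pi(0,y)\ge J(0,y)$. By (F4), applied to $\bF^\Pi$, we have for $t\in[t_j,t_{j+1})$ and $y<1$
$$
\hat J(t,y)=J^\Pi(t_{j+1},y)+L\int_t^{t_{j+1}}(X(s)+D_y^-\hat J(s,y))_+ds.
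$$
Thus $\hat J$ solves (\ref{BSPDE}) on each period without the conditional expectation. The next proposition identifies this solution. Together with (\ref{scheme1}) and $J^\Pi(T,\cdot)=0$ it defines the splitting scheme recursively.

\begin{prop}\label{prop:scheme}
Almost surely, for all $j<n$ and $y\le1$,
\begin{equation}\label{scheme2}
\hat J(t_j,y)=\sup_{\fu}\left\{\int_{t_j}^{t_{j+1}}\fu(s)X(s)ds+J^\Pi\Bigl(t_{j+1},y+\int_{t_j}^{t_{j+1}}\fu(s)ds\Bigr)\right\},
\end{equation}
where $\fu$ runs over the measurable functions $[t_j,t_{j+1}]\to[0,L]$ with integral at most $1-y$.
\end{prop}
\begin{proof}
Apply (F3) to $\bF^\Pi$ with $t=t_j$ and $t'=t_{j+1}$. The reward of the period and the volume consumed in it are $\F_{t_{j+1}}$-measurable. Hence the conditional expectation in (F3) equals the expression in braces, evaluated along the path of the control. This gives `$\le$' for fixed $y$. Choosing deterministic controls from a countable $L^1$-dense set gives `$\ge$'. Both sides are Lipschitz in $y$; for the right-hand side one stops the control when the smaller volume is used up. So the null set can be chosen independently of $y$.
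\end{proof}

There is no discretization error for $y=1$ or $y\le1-LT$. From now on we therefore fix $y$ with
$$
\theta:=\frac{1-y}{LT}\in(0,1).
$$
Any number $x\in[-D^-_yJ(0,y),-D^+_yJ(0,y)]$ is called a \emph{marginal value}. The following lemma turns a marginal value into a Lagrange multiplier for the volume constraint. Multipliers of this kind are well known, see \citet{RW}, \citet{AA} and \citet{BD2}. We include a proof which works under our assumptions.

\begin{lem}\label{lem:mult}
For every marginal value $x$ there is an $\F_T$-measurable $\xi$ with $0\le\xi\le X^*$ and $E[\xi]=x$ such that every control $u$, admissible or not, satisfies
$$
E\left[\int_0^Tu(s)X(s)ds\right]\le J(0,y)+E\left[\xi\Bigl(\int_0^Tu(s)ds-(1-y)\Bigr)\right].
$$
\end{lem}
\begin{proof}
For $\zeta\in L^\infty(\F_T)$ let
$$
v(\zeta)=\sup_uE\left[\int_0^TuX\,ds-X^*\Bigl(\int_0^Tu\,ds-\zeta\Bigr)_+\right],
$$
where $u$ runs over all controls. The function $v$ is finite and concave, and $0\le v(\zeta+\eta)-v(\zeta)\le E[X^*\eta]$ for $\eta\ge0$. For a constant $z\ge0$ we have $v(z)=J(0,1-z)$, because stopping a control once it has used the volume $z$ saves at least as much penalty as it loses reward.

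Let $z=1-y$. The directional derivative $v'(z;\cdot)$ is superlinear, and on the constants it is dominated by $c\mapsto xc$. By the Hahn--Banach theorem this map extends to a linear functional $\Lambda$ on $L^\infty(\F_T)$ with
$$
\Lambda(\eta)\ge v'(z;\eta)\ge v(z+\eta)-v(z).
$$
Applying this to $\pm\eta$ shows that $0\le\Lambda(\eta)\le E[X^*\eta]$ for $\eta\ge0$. By the Radon--Nikodym theorem, $\Lambda(\eta)=E[\xi\eta]$ with $0\le\xi\le X^*$ and $E[\xi]=x$. Finally, for $\zeta=\int_0^Tu\,ds$ we get $E[\int_0^TuX\,ds]\le v(\zeta)\le v(z)+\Lambda(\zeta-z)$.
\end{proof}

\begin{prop}\label{prop:error}
Let $\hat u$ be an optimal $\bF^\Pi$-control for $(0,y)$ with $\int_0^T\hat u(s)ds=1-y$, and let $\hat h$ be its optional projection on $\bF$. Then, with $\xi$ as in Lemma \ref{lem:mult},
$$
J^\Pi(0,y)-J(0,y)\le E\left[\xi\Bigl(\int_0^T\hat h(s)ds-(1-y)\Bigr)\right].
$$
\end{prop}
\begin{proof}
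Such a control exists by (F2). As $X$ is $\bF$-adapted, we have $J^\Pi(0,y)=E[\int_0^T\hat uX\,ds]=E[\int_0^T\hat hX\,ds]$. Now apply Lemma \ref{lem:mult} to the $\bF$-control $\hat h$.
\end{proof}

\section{Some properties of anticipating controls}

In view of Proposition \ref{prop:error} we have to find out how far the volume of $\hat h$ can deviate from that of $\hat u$. In this section we choose units in which the maximal rate and the length of each period equal one.

Let $(\F_t)_{0\le t\le n}$ satisfy the usual conditions. Let $u$ be a process with values in $[0,1]$ whose restriction to $[j,j+1)$ is $\mathcal B\otimes\F_{j+1}$-measurable for $j=0,\dots,n-1$, and suppose that
$$
\int_0^nu(t)dt=a
$$
for a constant $a\in(0,n)$. Put $b=n-a$. We denote by $h$ a $[0,1]$-valued version of the optional projection of $u$, so that $h(t)=E[u(t)|\F_t]$. The remaining exercise time and the remaining waiting time,
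$$
a_j=a-\int_0^ju(t)dt,\qquad b_j=n-j-a_j,
$$
are nonnegative and $\F_j$-measurable.

We also need some auxiliary random variables, which are independent of the filtration. Let $G,G'$ be independent standard gamma processes, and let $e_1,e_2$ be independent standard exponential variables. Recall that $B_{\alpha,\beta}=G_\alpha/(G_\alpha+G'_\beta)$ is beta distributed with parameters $(\alpha,\beta)$ and independent of $G_\alpha+G'_\beta$. We allow one of the parameters to vanish. In particular,
\begin{equation}\label{betagamma}
(\alpha+\beta)E[(B_{\alpha,\beta}-q)_+]=E[((1-q)G_\alpha-qG'_\beta)_+].
\end{equation}

\begin{thm}\label{thm:cx}
The random variable $A=\int_0^nh(t)dt$ is dominated by $nB_{a,b}$ in convex order. That is, $E[\phi(A)]\le E[\phi(nB_{a,b})]$ for every convex $\phi:\mathbb R\to\mathbb R$.
\end{thm}

The proof needs two lemmas. The first one will be applied once the exercise time or the waiting time is almost used up. Its proof is a pathwise argument with a rising threshold, in the spirit of the online trading rules of \citet{EFKT}.

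\begin{lem}\label{lem:end}
Fix $j<n$, and put $m=n-j$ and $A_j=\int_j^nh(t)dt$. Let $c$ be a bounded $\F_j$-measurable random variable.
\\ (i) On $\{a_j>0,\ 0\le c\le m\}$ we have $E[(A_j-c)_+|\F_j]\le a_j(1-c/m)^{m/a_j}$.
\\ (ii) On $\{\min(a_j,b_j)\le1\}$ we have $E[(A_j-c)_+|\F_j]\le E[(mB_{a_j,b_j}-c)_+|\F_j]$.
\end{lem}
\begin{proof}
Note that $0\le A_j\le m$ and $E[A_j|\F_j]=a_j$.

(i) The cases $c=0$ and $c=m$ are clear. We work on $\{a_j>0,\ 0<c<m\}$ and put $\mu=(1-c/m)^{m/a_j}$. Let $M$ be an RCLL version of $P(A_j>c|\F_t)$. For $t\in[j,n]$ define
$$
N_t(x)=\int_j^t\one_{\{M(r)>x\}}dr,\qquad \mu_t=\min\{x\ge\mu;\ N_t(x)\le a_j\}.
$$
The minimum exists, since $N_t$ is nonincreasing and right-continuous in $x$ and $N_t(1)=0$. For $x\ge\mu$ we have $\mu_t\le x$ if and only if $N_t(x)\le a_j$. Hence $(\mu_t)$ is progressively measurable, and
$$
\int_j^n\one_{\{\mu_t\le x<M(t)\}}dt=\int_j^n\one_{\{N_t(x)\le a_j\}}d_tN_t(x)=a_j\wedge N_n(x),\qquad x\ge\mu.
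$$
We integrate this identity over $[\mu,1]$, first against $dx$ and then against $dx/x$. With $w(t)=1-\mu_t/(M(t)\vee\mu_t)$ this yields
$$
\int_j^nw(t)M(t)dt=\int_\mu^1a_j\wedge N_n(x)\,dx,\qquad \int_j^n\log(1-w(t))dt\ge a_j\log\mu.
$$
The first relation and the layer cake formula give
$$
\int_j^nu(t)M(t)dt\le\int_0^1a_j\wedge N_n(x)\,dx\le a_j\mu+\int_j^nw(t)M(t)dt.
$$
The second relation and Jensen's inequality give $\int_j^nw(t)dt\le m(1-\mu^{a_j/m})=c$. Since $h$, $w$ and $M$ are adapted, we conclude that
\begin{align*}
E[(A_j-c)_+|\F_j]&=E\left[\left.\int_j^nu(t)M(t)dt\right|\F_j\right]-cM(j)\\
&\le a_j\mu+E\left[\left.\one_{\{A_j>c\}}\Bigl(\int_j^nw(t)dt-c\Bigr)\right|\F_j\right]\le a_j\mu.
\end{align*}

(ii) If $c\notin(0,m)$, or $a_j=0$, or $b_j=0$, then both sides equal $(a_j-c)_+$. Otherwise put $r=c/m$, and suppose first that $a_j\le1$. We treat $a_j,b_j,r$ as constants. The L\'evy process $Y_t=(1-r)G_t-rG'_{tb_j/a_j}$ satisfies $E[Y_{a_j}|Y_1]=a_jY_1$. By (\ref{betagamma}) and Jensen's inequality,
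\begin{align*}
E[(mB_{a_j,b_j}-c)_+]&=E[(Y_{a_j})_+]\ge a_jE[(Y_1)_+]\\
&=a_j(1-r)E\Bigl[\exp\Bigl(-\frac{r}{1-r}G'_{b_j/a_j}\Bigr)\Bigr]=a_j(1-r)^{m/a_j}.
\end{align*}
So the claim follows from (i). If $b_j\le1$, we apply the case just proved to $1-u$ and $m-c$. This gives the inequality with $(c-\cdot)_+$ in place of $(\cdot-c)_+$. The two inequalities are equivalent, as $A_j$ and $mB_{a_j,b_j}$ have the same conditional mean.
\end{proof}

The second lemma takes care of a single period. Part (i) is the knot insertion formula for B-splines, cf.\ \citet{Bo}, in its simplest case. It would suffice if the control were equal to $0$ or to $1$ throughout each period and no information arrived between the dates. Part (ii) removes these restrictions.

\begin{lem}\label{lem:step}
Let $\phi$ be convex and Lipschitz, put $K(v,v')=E[\phi(ve_1+v'e_2)]$, and let $\ell<r$.
\\ (i) If $g=\ell+\lambda(r-\ell)$ with $\lambda\in[0,1]$, then $K(\ell,r)=\lambda K(\ell,g)+(1-\lambda)K(g,r)$.
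\\ (ii) For $s\in[0,1]$ and $g_0,g_1\in[\ell,r]$,
\begin{equation}\label{step}
E\bigl[\phi\bigl(sg_1+(1-s)g_0+\ell G_s+rG'_{1-s}\bigr)\bigr]\le sK(\ell,g_1)+(1-s)K(g_0,r).
\end{equation}
\end{lem}
\begin{proof}
(i) The variable $\ell e_1+re_2$ is the product of $e_1+e_2$ and an independent variable which is uniform on $[\ell,r]$. Split this interval at $g$.

(ii) For $s\in\{0,1\}$ this is Jensen's inequality. Let $0<s<1$, and let $B_s$ be beta distributed with parameters $(s,1-s)$ and independent of $e_1,e_2$.

{\it Case 1: $g_1\le g_0$.} The argument of $\phi$ in (\ref{step}) has the law of
$$
sg_1+(1-s)g_0+e_1(\ell B_s+r(1-B_s)).
$$
Given $e_1$, this variable lies between $g_1+\ell e_1$ and $g_0+re_1$. Its conditional mean is the convex combination of these two endpoints with weights $s$ and $1-s$. So the left-hand side of (\ref{step}) is at most
$$
sE[\phi(g_1+\ell e_1)]+(1-s)E[\phi(g_0+re_1)].
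$$
By Jensen's inequality we may replace $g_i$ by $g_ie_2$, which gives (\ref{step}).

{\it Case 2: $g_0<g_1$.} By Jensen's inequality the left-hand side of (\ref{step}) is at most $E[\phi(W)]$, where
$$
W=\ell G^{(1)}_s+g_1G^{(2)}_s+g_0G^{(3)}_{1-s}+rG^{(4)}_{1-s}
$$
with four independent gamma processes. Consider the monic quadratic polynomials
$$
Q_1(v)=(v-\ell)(v-g_1),\qquad Q_0(v)=(v-g_0)(v-r),
$$
and $Q_\lambda=\lambda Q_1+(1-\lambda)Q_0$ for $\lambda\in[0,1]$. On $[g_0,g_1]$ both $Q_0$ and $Q_1$ are nonpositive, and $Q_0(g_0)=Q_1(g_1)=0$. By the intermediate value theorem there is a $v_0\in[g_0,g_1]$ with $Q_0(v_0)=Q_1(v_0)=-\kappa\le0$. Thus $Q_\lambda(v_0)=-\kappa$ for all $\lambda$. It follows that $Q_\lambda$ has real roots $m_\lambda\pm d_\lambda$, where $m_\lambda$ is affine in $\lambda$ and
$$
d_\lambda=\sqrt{(m_\lambda-v_0)^2+\kappa}
$$
is convex in $\lambda$. The function $(m,d)\mapsto K(m-d,m+d)$ is convex, and it is even in $d$. Hence it is nondecreasing in $d\ge0$, and so
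$$
k(\lambda):=K(m_\lambda-d_\lambda,m_\lambda+d_\lambda)
$$
is convex on $[0,1]$. Moreover, $k(1)=K(\ell,g_1)$ and $k(0)=K(g_0,r)$.

We claim that $E[\phi(W)]=E[k(B_s)]$. For small $|z|$ let
$$
R_\lambda=(1-z(m_\lambda-d_\lambda))(1-z(m_\lambda+d_\lambda)).
$$
This is positive, and it is affine in $\lambda$ because it equals $z^2Q_\lambda(1/z)$ for $z\ne0$. We have
\begin{align*}
E[e^{zW}]=R_1^{-s}R_0^{-(1-s)}&=E\bigl[e^{-(R_1-1)G_s-(R_0-1)G'_{1-s}}\bigr]\\
&=E\left[\frac1{B_sR_1+(1-B_s)R_0}\right]=E\left[\frac{1}{R_{B_s}}\right].
\end{align*}
For the third equality we integrated out the exponential variable $G_s+G'_{1-s}$. This is the classical formula for Dirichlet means, cf.\ \citet{CR}. The last expression is the moment generating function of $(m_{B_s}-d_{B_s})e_1+(m_{B_s}+d_{B_s})e_2$, which proves the claim.

Since $k$ is convex and $E[B_s]=s$, we get $E[\phi(W)]\le sk(1)+(1-s)k(0)$. This is (\ref{step}).
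\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cx}.]
Both $A$ and $nB_{a,b}$ take values in $[0,n]$ and have mean $a$. So it suffices to consider $\phi=(\cdot-nq)_+$ for $q\in[0,1]$. Fix $q$, and put
$$
\ell=-q,\qquad r=1-q,\qquad g(t)=h(t)-q,\qquad Z_j=\int_0^jg(t)dt.
$$
Define
$$
F(z,\alpha,\beta)=E[(z+rG_\alpha+\ell G'_\beta)_+],\qquad V_j=F(Z_j,a_j,b_j).
$$
By (\ref{betagamma}) we have to show that $E[(Z_n)_+]\le V_0$. Let $\nu$ be the first $j$ with $\min(a_j,b_j)\le1$. This is a stopping time, and $\nu\le n-1$.

{\it Step 1:} We show that $E[V_{j+1}|\F_j]\le V_j$ on $\{j<\nu\}$.

On this set $\phi(z)=F(Z_j+z,a_j-1,b_j-1)$ is a well-defined convex Lipschitz function. It depends on $\omega$ only through $\F_j$-measurable parameters. Let $K$ be associated with $\phi$ as in Lemma \ref{lem:step}, so that $V_j=K(\ell,r)$. Put
$$
s=\int_j^{j+1}u\,dt,\qquad g_1=\frac1s\int_j^{j+1}ug\,dt,\qquad g_0=\frac1{1-s}\int_j^{j+1}(1-u)g\,dt,
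$$
with $0/0=0$. Then $g_0,g_1\in[\ell,r]$, and
$$
Z_{j+1}=Z_j+sg_1+(1-s)g_0,\quad a_{j+1}=(a_j-1)+(1-s),\quad b_{j+1}=(b_j-1)+s.
$$
Hence $V_{j+1}$ is the left-hand side of (\ref{step}). By Lemma \ref{lem:step} (ii) and the convexity of $K$,
$$
V_{j+1}\le\int_j^{j+1}\bigl(u(t)K(\ell,g(t))+(1-u(t))K(g(t),r)\bigr)dt.
$$
The factors $K(\ell,g(t))$ and $K(g(t),r)$ are $\F_t$-measurable. Under the conditional expectation given $\F_j$ we may therefore replace $u(t)$ by $h(t)$. As $g(t)=\ell+h(t)(r-\ell)$, Lemma \ref{lem:step} (i) shows that the integrand then equals $K(\ell,r)=V_j$.

{\it Step 2:} We show that $E[(Z_n)_+|\F_j]\le V_j$ on $\{\nu=j\}$.

With $m=n-j$ and $c=mq-Z_j$ we have $Z_n=A_j-c$. By Lemma \ref{lem:end} (ii),
$$
E[(Z_n)_+|\F_j]\le E\bigl[\bigl(Z_j+m(B_{a_j,b_j}-q)\bigr)_+\big|\F_j\bigr].
$$
By Jensen's inequality the right-hand side can only increase if $m$ is replaced by $G_{a_j}+G'_{b_j}$, which has mean $m$ and is independent of $B_{a_j,b_j}$ given $\F_j$. After this replacement it equals $V_j$.

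The two steps yield $E[(Z_n)_+]\le E[V_\nu]\le V_0$.
\end{proof}

\section{Error bounds for the BSPDE}

We return to the setting of Section 2. Let $\Pi_n$ be the uniform partition with step size $\delta=T/n$, and write $J^n=J^{\Pi_n}$. Put $a=n\theta$, $b=n-a$ and $B=B_{a,b}$. The derivative of $v^a(1-v)^b$ is $(a-nv)v^{a-1}(1-v)^{b-1}$. Hence, for $q\in[0,1]$,
\begin{equation}\label{psi}
\psi_n(q):=\frac{q^a(1-q)^b}{\Be(a,b)}=E[(nB-nq)_+]+(nq-a)P(B>q).
\end{equation}
The function $\psi_n$ is maximal at $q=\theta$.

\begin{thm}\label{thm:upper}
(i) Suppose that $0\le X\le1$. Let $x$ be a marginal value, and let $q\in[0,1]$ satisfy $P(B>q)=x$. Then
$$
0\le J^n(0,y)-J(0,y)\le L\delta\,\psi_n(q)\le L\delta\,\psi_n(\theta)\le LT\sqrt{\frac{\theta(1-\theta)}{2\pi n}}.
$$
(ii) In every model, with $p$ as in (\ref{ass}),
$$
0\le J^n(0,y)-J(0,y)\le\frac{LT\,\|X^*\|_p}{2\sqrt{n\min(1,p-1)}}.
$$
\end{thm}
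\begin{proof}
Let $\hat u$ be as in Proposition \ref{prop:error}. The process $u(t)=\hat u(\delta t)/L$ satisfies the assumptions of Section 3 for the filtration $(\F_{\delta t})$. With $A$ as in Theorem \ref{thm:cx}, Proposition \ref{prop:error} reads
\begin{equation}\label{errA}
J^n(0,y)-J(0,y)\le L\delta\,E[\xi(A-a)].
\end{equation}

(i) Here $0\le\xi\le1$ and $E[\xi]=x$. By Theorem \ref{thm:cx} and (\ref{psi}),
$$
E[\xi(A-a)]\le E[(A-nq)_+]+(nq-a)x\le\psi_n(q).
$$
Stirling's formula states that $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\rho(z)}$ with a positive and decreasing remainder $\rho$. It gives
$$
\psi_n(\theta)=\sqrt{\frac{ab}{2\pi n}}\;e^{\rho(n)-\rho(a)-\rho(b)}\le\sqrt{\frac{n\theta(1-\theta)}{2\pi}}.
$$

(ii) Let $r=\max(2,p/(p-1))$. By (\ref{errA}), H\"older's inequality and Theorem \ref{thm:cx}, the error is at most $LT\|X^*\|_p\|B-\theta\|_r$. Integration by parts yields
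$$
nE[|B-\theta|^r]=(r-1)E[B(1-B)|B-\theta|^{r-2}]\le\frac{r-1}4\|B-\theta\|_r^{r-2}.
$$
Thus $\|B-\theta\|_r^2\le(r-1)/(4n)$, and $r-1=1/\min(1,p-1)$.
\end{proof}

\section{Sharpness of the error bounds}

For a partition $\Pi$ we denote by
$$
\cE(\Pi,y)=\sup\bigl(J^\Pi(0,y)-J(0,y)\bigr)
$$
the worst-case error, where the supremum runs over all models with $0\le X\le1$.

In all examples of this section $X$ is a martingale. Then $E[\int_0^TuX\,ds]=E[X(T)\int_0^Tu\,ds]$ for every control. Hence $J(0,y)=(1-y)X(0)$, and the marginal value is $X(0)$. So the exact solution is linear in the volume, and the error is not caused by a lack of smoothness in $y$.

\begin{thm}\label{thm:exact}
Suppose that $a=n\theta$ is an integer. For every $q\in(0,1)$ there is a model with $0\le X\le1$ and marginal value $P(B>q)$ such that
$$
J^n(0,y)-J(0,y)=L\delta\,\psi_n(q).
$$
In particular,
\begin{equation}\label{exact}
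\cE(\Pi_n,y)=L\delta\,\psi_n(\theta)=\frac{LT}{2n}\,E\bigl|\mathrm{Bin}(n,\theta)-n\theta\bigr|.
\end{equation}
The supremum does not change if it is restricted to continuous martingales in a Brownian filtration.
\end{thm}
\begin{proof}
{\it Step 1:} We construct the model.

Let $\epsilon_1,\dots,\epsilon_n$ be independent with $P(\epsilon_j=1)=q=1-P(\epsilon_j=0)$, and put $S_j=\epsilon_1+\dots+\epsilon_j$. Let $\F_t$ be generated by the null sets and the $\epsilon_j$ with $t_j\le t$. Let $\nu\le n-1$ be the first $j$ at which $S_j=a$ or $j-S_j=b$. Define
$$
D=\{\nu-S_\nu=b\}=\{S_{n-1}\le a-1\},\qquad X(t)=P(D|\F_t).
$$
Thus $D$ is the event that $b$ zeros occur before $a$ ones. Since $B$ has the law of the $a$-th smallest of $n-1$ independent uniform variables, $x:=X(0)=P(B>q)$.

{\it Step 2:} We compute the reward of a control with foresight.

On $[t_{j-1},t_j)$ let $u=L\epsilon_j$ if $j\le\nu$, and $u=L\one_D$ if $j>\nu$. This is an $\bF^{\Pi_n}$-control. It exercises in exactly $a$ periods, so it is admissible. Its optional projection equals $Lq$ before $t_\nu$ and $L\one_D$ afterwards. Therefore
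$$
E\left[\int_0^TuX\,ds\right]=L\delta\,E[\one_D(q\nu+n-\nu)]=L\delta\bigl(nqx+(1-q)E[\one_D(n-\nu)]\bigr).
$$
On $D$ we have $a-S_\nu=n-\nu$, so $a-S_n$ is the number of zeros after $\nu$. Outside $D$ we have $S_n\ge a$. Hence
$$
(1-q)E[\one_D(n-\nu)]=E[(a-S_n)_+].
$$
Moreover,
\begin{equation}\label{binbeta}
E[(a-S_n)_+]=E[(nB-nq)_+],
\end{equation}
because both sides vanish at $q=1$ and have the derivative $-nP(S_{n-1}\le a-1)=-nP(B>q)$ in $q$.

Subtracting $J(0,y)=L\delta ax$ and using (\ref{psi}), we obtain $J^n(0,y)-J(0,y)\ge L\delta\,\psi_n(q)$. Theorem \ref{thm:upper} gives equality. For $q=\theta$, (\ref{psi}) and (\ref{binbeta}) yield (\ref{exact}).

{\it Step 3:} We pass to a Brownian filtration.

Let $W$ be a Brownian motion and $0<\eta<\delta$. Let $\epsilon_j$ be the indicator of the event that $W(t_j)-W(t_j-\eta)$ lies below its $q$-quantile. In the augmented filtration of $W$ the martingale $P(D|\F_t)$ is continuous. It differs from the cash-flow of Step 1 only on the intervals $(t_j-\eta,t_j)$. So the control of Step 2 loses at most $nL\eta$, while $J(0,y)$ is unchanged. Now let $\eta$ tend to zero.
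\end{proof}

The same example settles the case of complete foresight when $1/\theta$ is an integer. The constant of \citet{HK} for one choice among $m$ dates remains valid, although the holder may now spread the volume over any set of times.

\begin{cor}
We have $\cE(\{0,T\},y)\le(1-y)(1-\theta)^{1/\theta}$, with equality if $1/\theta$ is an integer.
\end{cor}
\begin{proof}
The inequality follows from (\ref{errA}) with $n=1$ and Lemma \ref{lem:end} (i) with $j=0$ and $c=\theta$. If $\theta=1/m$, then $J^{\{0,T\}}(0,y)\ge J^m(0,y)$ in every model, and (\ref{exact}) gives $\cE(\Pi_m,y)=(1-y)(1-1/m)^m$.
\end{proof}

We next drop the assumptions that $n\theta$ is an integer and that the partition is uniform.

\begin{thm}\label{thm:asymp}
For every $\theta\in(0,1)$,
$$
\lim_{n\to\infty}\sqrt n\,\cE(\Pi_n,y)=\lim_{n\to\infty}\sqrt n\,\inf_\Pi\cE(\Pi,y)=LT\sqrt{\frac{\theta(1-\theta)}{2\pi}},
$$
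where the infimum runs over all partitions with $n$ periods.
\end{thm}
\begin{proof}
By Theorem \ref{thm:upper} only the lower bound remains to be shown. Let $\Pi$ have $n$ periods, put $m=\lceil n^{3/4}\rceil$, and let $\Pi'=\Pi\cup\Pi_m$. Since $\bF^{\Pi'}\subset\bF^\Pi$, we have $J^\Pi(0,y)\ge J^{\Pi'}(0,y)$ in every model. The partition $\Pi'$ has at most $N=n+m$ periods, whose lengths $\delta_j$ are at most $T/m$.

At the end of the $j$-th period of $\Pi'$ we reveal $\epsilon_j$, where the $\epsilon_j$ are as in the previous proof with $q=\theta$. Put
$$
S=\sum_j\delta_j\epsilon_j,\qquad D=\{S<\theta T\},\qquad X(t)=P(D|\F_t).
$$
Let $C_j$ be the event that $\sum_{i<j}\delta_i(1-\epsilon_i)>(1-\theta)T$. On $C_j$ the event $D$ is certain, so $X=1$ during the $j$-th period. Consider the $\bF^{\Pi'}$-control $u$ which equals $L(\epsilon_j+(1-\epsilon_j)\one_{C_j})$ in this period. As $\epsilon_j$ is independent of the value of $X$ in the $j$-th period,
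\begin{align*}
E\left[\int_0^TuX\,ds\right]&=L\theta T\,X(0)+LE\Bigl[\sum_j\delta_j(1-\epsilon_j)\one_{C_j}\Bigr]\\
&\ge J(0,y)+LE[(\theta T-S)_+]-\frac{LT}mP(D).
\end{align*}

We make $u$ admissible by stopping it when the volume $1-y$ is used up. On $D$ this changes nothing, because $u$ waits for a time longer than $(1-\theta)T$. Outside $D$ none of the events $C_j$ occurs, and $X$ vanishes after the period in which the volume is used up. So the stopping costs at most $LT/m$ there. Altogether,
$$
\cE(\Pi,y)\ge LE\Bigl[\Bigl(\sum_j\delta_j(\theta-\epsilon_j)\Bigr)_+\Bigr]-\frac{LT}m.
$$
Add terms with $\delta_j=0$ to obtain exactly $N$ summands. The expectation is a symmetric convex function of $(\delta_1,\dots,\delta_N)$. Under the constraint $\sum_j\delta_j=T$ it is therefore minimal for $\delta_j=T/N$. Hence
$$
\cE(\Pi,y)\ge\frac{LT}NE\bigl[(N\theta-\mathrm{Bin}(N,\theta))_+\bigr]-\frac{LT}m.
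$$
The right-hand side does not depend on $\Pi$. Since $N/n\to1$ and $\sqrt n/m\to0$, the central limit theorem and uniform integrability complete the proof.
\end{proof}

In the two theorems the model depends on the partition. The following example shows that the order $n^{-1/2}$ is also attained in one fixed standard model, even if the partition is chosen to suit that model.

\begin{exmp}
Let $X(t)=\exp(\sigma W(t)-\sigma^2t/2)$ with $\sigma>0$, in the augmented filtration of the Brownian motion $W$. This is the Black--Scholes model with strike zero. Let $\Pi$ have periods of lengths $\delta_1,\dots,\delta_n$. Denote by $\Delta_j$ the integral of $X$ over the first half of the $j$-th period minus its integral over the second half, and put $\kappa=\min(\theta,1-\theta)$. A holder with foresight can exercise at rate $L(\theta+\kappa\sgn\Delta_j)$ in the first half and at rate $L(\theta-\kappa\sgn\Delta_j)$ in the second half. This gives
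$$
J^\Pi(0,y)-J(0,y)\ge L\kappa\sum_jE|\Delta_j|=L\kappa\sum_j\gamma(\delta_j).
$$
Here $\gamma(s)=E|\int_0^{s/2}X\,dt-\int_{s/2}^sX\,dt|$, and we used the independent increments of $W$ and $E[X(t)]=1$. The function $\gamma$ is positive and continuous on $(0,T]$. By Brownian scaling and Fatou's lemma,
$$
\liminf_{s\downarrow0}s^{-3/2}\gamma(s)\ge\sigma E\left|\int_0^{1/2}W\,dt-\int_{1/2}^1W\,dt\right|>0.
$$
So $\gamma(s)\ge cs^{3/2}$ on $(0,T]$ for some $c>0$. By convexity, the error is at least $cL\kappa T^{3/2}n^{-1/2}$ for every partition with $n$ periods.
\end{exmp}

\section{Pricing methods, exercise rules and the dual formulation}

We finally show that $\cE(\Pi,y)$ also measures the limitations of methods other than the splitting scheme. Throughout this section the partition $\Pi$ is arbitrary but fixed.

\begin{defi}
(i) A \emph{grid method} assigns to every model with $0\le X\le1$ a real number which depends only on $(\Omega,\F,P)$, on $X$, and on $\F_{t_0},\dots,\F_{t_n}$.
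\\ (ii) Let $\mathbb H$ be the smallest filtration with the usual conditions to which $X$ is adapted and which satisfies $\F_{t_j}\subset\mathcal H_{t_j}$ for all $j$. A \emph{grid control} is an $\mathbb H$-control. We write $J^{\mathbb H}(0,y)$ for the optimal reward over the admissible grid controls.
\end{defi}

Thus a grid method may use the entire law of the cash-flow and arbitrarily nested conditional expectations at the dates. It is not told when, between two dates, the information arrives. A typical grid control compares $X(t)$ with the marginal value computed at the most recent date.

\begin{thm}\label{thm:grid}
Consider the class of models with $0\le X\le1$.
\\ (i) The smallest worst-case absolute error with which a grid method can approximate $J(0,y)$ is $\cE(\Pi,y)/2$. It is attained by $J^\Pi(0,y)-\cE(\Pi,y)/2$.
\\ (ii) The supremum of $J(0,y)-J^{\mathbb H}(0,y)$ is $\cE(\Pi,y)$.
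\end{thm}
\begin{proof}
Fix a model and a number $\eta>0$ which is smaller than the length of every period. Define $\bF^\eta$ by
$$
\F^\eta_t=\F_t\quad\text{on }[t_j,t_j+\eta),\qquad \F^\eta_t=\F_{t_{j+1}}\quad\text{on }[t_j+\eta,t_{j+1}),
$$
and $\F^\eta_T=\F_T$. With this filtration we obtain a second model, which has the same cash-flow and the same $\sigma$-fields at the dates. An $\bF^\Pi$-control becomes an $\bF^\eta$-control when it is set to zero on the intervals $[t_j,t_j+\eta)$. So the value $J_\eta(0,y)$ of the second model satisfies
\begin{equation}\label{eta}
J_\eta(0,y)\ge J^\Pi(0,y)-nL\eta.
\end{equation}

(i) A grid method returns the same number in both models. By (\ref{eta}), its error in one of them is at least $(J^\Pi(0,y)-J(0,y)-nL\eta)/2$. Let $\eta\downarrow0$ and take the supremum over the models. Conversely, $J^\Pi(0,y)$ is a grid method, and it exceeds $J(0,y)$ by an amount in $[0,\cE(\Pi,y)]$.

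(ii) We have $\mathbb H\subset\bF$ and $\mathcal H_{t_j}=\F_{t_j}$, so $\mathbb H^\Pi=\bF^\Pi$. Applying the definition of $\cE(\Pi,y)$ to the model with filtration $\mathbb H$ yields
$$
J(0,y)-J^{\mathbb H}(0,y)\le J^\Pi(0,y)-J^{\mathbb H}(0,y)\le\cE(\Pi,y).
$$
On the other hand, $\bF$ and $\bF^\eta$ lead to the same filtration $\mathbb H$. By (\ref{eta}), the loss in the second model is
$$
J_\eta(0,y)-J^{\mathbb H}(0,y)\ge J^\Pi(0,y)-J(0,y)-nL\eta,
$$
and we conclude as in (i).
\end{proof}

The dual problem of \citet{BD} maximizes path by path over the set $\mathfrak U$ of measurable functions $\fu:[0,T]\to[0,L]$ with integral at most $1-y$. It subtracts a martingale penalty, and their optimal penalty follows the consumed volume $\fy(t)=y+\int_0^t\fu(s)ds$ continuously. An Euler-type discretization freezes this volume during each period, and so leads to penalties of the following form.

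\begin{defi}
A \emph{grid penalty} is a family of random fields $m_j(v)$, $v\in[y,1]$, $j=0,\dots,n-1$, such that $m_j$ is continuous in $v$ and $\F_{t_{j+1}}$-measurable, $E[\sup_v|m_j(v)|]<\infty$, and $E[m_j(v)|\F_{t_j}]=0$ for every $v$.
\end{defi}

\begin{thm}
In every model,
$$
\min_{(m_j)}E\left[\sup_{\fu\in\mathfrak U}\Bigl(\int_0^T\fu(s)X(s)ds-\sum_{j=0}^{n-1}m_j(\fy(t_j))\Bigr)\right]=J^\Pi(0,y),
$$
where the minimum runs over all grid penalties. Hence, over the models with $0\le X\le1$, the worst-case duality gap of the best grid penalty is $\cE(\Pi,y)$.
\end{thm}
\begin{proof}
The argument is that of \citet{BSS}. Let $\hat u$ be an optimal $\bF^\Pi$-control. The volume $y+\int_0^{t_j}\hat u(s)ds$ is $\F_{t_j}$-measurable, so every grid penalty has mean zero along $\hat u$. Inserting the paths of $\hat u$ in the supremum gives `$\ge$'.

For the converse choose $m_j=\hat J(t_j,\cdot)-J^\Pi(t_j,\cdot)$. This is a grid penalty by (F1) and (\ref{scheme1}). By Proposition \ref{prop:scheme}, almost surely for all $\fu\in\mathfrak U$,
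$$
\int_{t_j}^{t_{j+1}}\fu(s)X(s)ds-m_j(\fy(t_j))\le J^\Pi(t_j,\fy(t_j))-J^\Pi(t_{j+1},\fy(t_{j+1})).
$$
Summing over $j$ shows that the pathwise supremum is at most $J^\Pi(0,y)$.
\end{proof}

For the uniform partition and an integer $n\theta$, the worst-case quantities in the last two theorems are thus given explicitly by (\ref{exact}). In all other cases Theorem \ref{thm:asymp} provides the sharp asymptotic lower bound. We have not determined $\cE(\Pi_n,y)$ exactly when $n\theta$ is not an integer.

\end{document}
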